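# Minimax density estimation for functional data by delta sequences and Grothendieck's inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a density of Hölder order β ≥ 2 with respect to a known, infinite dimensional, centered Gaussian measure, uniformly on a compact subset of its support. For every such measure on a space of continuous functions or a separable Banach space of type 2, we determine the minimax risk up to constant factors and the replacement of the sample size by a fixed power of it. The risk is expressed through a determinant from the theory of optimal designs and the distance of the compact set from Cameron–Martin balls. It is attained by a signed delta sequence. For β = 2 we obtain a corresponding result on $L^p$, 1 < p < 2, where indefinite quadratic forms are needed.

*Key words and phrases.* Functional data, delta sequences, minimax risk, Gaussian measure, Grothendieck's inequality, optimal design.

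## 1 Introduction

Nonparametric methods for random curves are surveyed in Ferraty and Vieu (2006). Kernel estimation of a density with respect to a reference measure $\mu$ on an infinite dimensional space was studied by Dabo-Niang (2004). Prakasa Rao (2010) extended the delta sequence method of Walter and Blum (1979) to this setting. He obtained uniform rates for Lipschitz densities on compact sets satisfying a covering condition, his leading example being $C[0,1]$ with the Wiener measure. This leaves open which delta sequence one should use, and what the best attainable rate is.

The customary answer involves small ball probabilities. If the centered ball of radius $r(N)$ has measure $e^{-N}$, balancing bias and variance suggests the rate $r(\log n)^\beta$ at the origin for smoothness of order $\beta$. Mas (2012) and Chagny and Roche (2014) prove lower bounds of this kind for related problems on Hilbert spaces, and Meister (2016) obtains optimal rates on metric spaces from entropy conditions. Higher smoothness is exploited on Hilbert spaces by Berlinet, Elamine and Mas (2011) and Jirak et al. (2025). Delaigle and Meister (2021) treat a special class of very smooth Wiener densities.

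On $C[0,1]$ there are two obstacles when $\beta\ge2$. The space carries no nonzero Fréchet differentiable function with bounded support [cf. Deville, Godefroy and Zizler (1993)], so the usual lower bound is unavailable. Moreover, the dilations of an infinite dimensional Gaussian measure are mutually singular, so higher order kernels cannot be built by rescaling.

The purpose of this paper is to find the minimax risk for all $\beta\ge2$, all infinite dimensional centered Gaussian measures $\mu$ on $C(T)$, with $T$ compact metric, and all compact subsets $C$ of the support. For a probability measure $\nu$ on $T$, let $R_\nu$ be the covariance operator of $\mu$ on $L^2(\nu)$. Define $\rho(N)$ by
$$\sup_\nu\ \log\det\Big(I+\frac{N}{\rho(N)^2}R_\nu\Big)=N,$$
and let $\Delta(t)$ be the largest distance from a point of $C$ to the Cameron–Martin ball of radius $\sqrt t$. Theorem 1 shows that the minimax risk is
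$$\rho(\log n)^\beta+\Delta(\log n)^\beta+\rho(n)^2+\Delta(n),$$
up to constant factors and the replacement of $n$ by a fixed power of $n$. This replacement does not affect the usual logarithmic rates. No covering condition on $C$ and no regularity condition on $\mu$ is needed.

Thus the relevant small balls are those of a least favourable $L^2(\nu)$ norm, although smoothness is measured in the supremum norm. For the $d$-parameter Brownian sheet, the rate at the origin is $(\log n)^{-\beta/2}(\log\log n)^{\beta(d-1)}$. For $d=2$ this is strictly faster than $r(\log n)^\beta$. Theorem 1 also covers spaces of type 2. Theorem 2 treats $\beta=2$ on $L^p$, $1<p<2$.

Several tools are borrowed. The pairing of a Hessian with a covariance in the projective tensor norm appears in Bourguin and Campese (2025). Janson and Kaijser (2015) apply Grothendieck's theorem to second moments in $C(T)$. Our choice of kernel follows the argument of Kiefer and Wolfowitz (1960), and the determinant above is a continuous version of the information gain of Srinivas et al. (2010). The bias correction is related to that of Koltchinskii and Zhilova (2021), whose bounds involve moments of the norm of the Gaussian noise. We need the projective norm of its covariance, which can be much smaller.

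## 2 Preliminaries

Let $(E,\|\cdot\|)$ be a real separable Banach space and $\mu$ a centered Gaussian measure on $E$ with infinite dimensional support. Let $Z$ have law $\mu$, and put $\ell^2=\mathbb E\|Z\|^2$. Denote the Cameron–Martin space by $(H,|\cdot|)$. We use the following standard facts [cf. Bogachev (1998), Chapters 2 and 3].

The space $H$ is dense in the support, and its closed balls are compact in $E$. For $\xi\in E^*$, the standard deviation $\sigma(\xi)$ of $\xi(Z)$ equals $\sup_{|h|\le1}\xi(h)$. There is an orthonormal basis $(e_i)$ of $H$ whose coordinate functionals extend to elements $\xi_i\in E^*$. Put
$$P_Dy=\sum_{i\le D}\xi_i(y)e_i,\qquad H_D=P_DE,\qquad V_D=Z-P_DZ.$$
Then $P_DZ$ has the standard normal law $\gamma$ on $H_D$ and is independent of $V_D$. Furthermore,
$$\mathbb E\|V_D\|^2\to0,\qquad \|h-P_Dh\|^2\le|h|^2\,\mathbb E\|V_D\|^2\quad(h\in H).\tag{2.1}$$
For a symmetric Borel set $S$ and $h\in H$, the Cameron–Martin formula gives
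$$e^{-|h|^2/2}\mu(S)\le\mu(h+S)\le e^{|h|^2/2}\mu(S)^{1/2}.\tag{2.2}$$
If $S$ is also convex, then $\mu(x+S)\le\mu(S)$ for all $x\in E$ (Anderson's inequality).

Write $\nabla^k$ for Fréchet derivatives, with the norm of multilinear forms, and $\partial_a$ for the derivative in direction $a$. For $\alpha>0$ and $l=\lceil\alpha\rceil-1$, let
$$[u]_\alpha=\sup_{x\ne y}\frac{\|\nabla^lu(x)-\nabla^lu(y)\|}{\|x-y\|^{\alpha-l}},\qquad \|u\|_{(\alpha)}=\max\Big\{[u]_\alpha,\ \max_{0\le k\le l}\|\nabla^ku\|_\infty\Big\}.$$
Fix $\beta\ge2$ and $L>1$. Let $\mathcal F$ be the class of probability densities $f$ with respect to $\mu$ such that $\|f\|_{(\beta)}\le L$. We observe independent $X_1,\dots,X_n$ with density $f$. For a nonempty compact subset $C$ of the support, put
$$R_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\sup_{x\in C}|\hat f(x)-f(x)|,\qquad \Delta(t)=\max_{x\in C}\min_{|h|^2\le t}\|x-h\|,$$
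where the infimum is over all estimators. By compactness, $\Delta(t)\downarrow0$.

**Definition.** Bounded Borel functions $\delta_m$ on $C\times E$ form a *signed delta sequence* if $\int\delta_m(x,y)u(y)\,\mu(dy)\to u(x)$ uniformly on $C$ whenever $\|u\|_{(\beta)}<\infty$. The associated estimator, with a real index $m=m(n)\to\infty$, is
$$f_n(x)=\frac1n\sum_{i=1}^n\delta_m(x,X_i).$$

Let $\mathcal Q$ be a convex set of quadratic forms on $E$ with $0\le q(y)\le\|y\|^2$ and no common zero other than $0$. We shall use the following condition.

**(A)** There is a constant $\kappa$ such that, for every symmetric bilinear form $b$ on $E$ with $\|b\|\le1$, some $q\in\mathcal Q$ satisfies $|b(y,y)|\le\kappa q(y)$ for all $y$.

Condition (A) holds in two important cases [cf. Pisier (1986), Chapters 3 and 5].

(i) Let $E=C(T)$, and let $\mathcal Q$ consist of the forms $\int y^2d\nu$ with $\nu$ a probability measure. Grothendieck's theorem provides probability measures $\nu_1,\nu_2$ with $|b(x,y)|\le2\|b\|\,\|x\|_{L^2(\nu_1)}\|y\|_{L^2(\nu_2)}$. Taking $\nu=(\nu_1+\nu_2)/2$ gives (A) with $\kappa=2$.

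(ii) Let $E$ have type 2, for instance $E=L^p$ with $2\le p<\infty$, and let $\mathcal Q$ contain all forms with $0\le q\le\|\cdot\|^2$. By Kwapień's theorem, $b(x,y)=\langle U_1x,U_2y\rangle$ for operators into a Hilbert space with $\|U_i\|^2\le\kappa\|b\|$, where $\kappa$ depends only on $E$. This gives (A).

Below, $c$ and $K$ are positive constants which may change from line to line. They depend only on $\beta$, $L$ and $\kappa$, or on $L$ and $p$ in Theorem 2. How large $n$ must be may also depend on $\mu$, $\mathcal Q$ and $C$.

Each $q\in\mathcal Q$ has the form $q(y)=\|Uy\|^2$ for a contraction $U$ into a Hilbert space. Define $A_q$ on $H$ by $\langle A_qh,h\rangle=q(h)$. Its nonzero eigenvalues are those of the covariance of $UZ$. Hence
$$\operatorname{tr}A_q\le\ell^2,\qquad \mathbb Ee^{-\lambda q(Z)/2}=\det(I+\lambda A_q)^{-1/2}.\tag{2.3}$$
Put
$$\Gamma(\lambda)=\sup_{q\in\mathcal Q}\log\det(I+\lambda A_q),\qquad \lambda_N=\max\{\lambda:\Gamma(\lambda)\le N\},\qquad \rho(N)^2=\frac N{\lambda_N}.$$
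The function $\Gamma$ is nondecreasing and $\Gamma(\lambda)/\lambda$ is nonincreasing, so $\Gamma$ is continuous. By convexity of $\mathcal Q$, some $q$ is positive definite on any given $H_D$. Therefore $\Gamma(\lambda)/\log\lambda\to\infty$, and $\Gamma(\lambda_N)=N$.

For any orthonormal basis of $H$, Jensen's inequality gives
$$\log\det(I+\lambda A_q)\le\sum_i\log(1+\lambda q(e_i)).\tag{2.4}$$
In particular $\Gamma(\lambda)\le D\log(1+\lambda\ell^2)+\lambda\mathbb E\|V_D\|^2$ for every $D$, so $\Gamma(\lambda)=o(\lambda)$. It follows that
$$\rho(N)\downarrow0,\qquad \log(1/\rho(N))=o(N).\tag{2.5}$$

Let $W$ be a centered Gaussian vector in $H_D$. We regard its covariance $\Sigma$ both as a matrix and as a tensor in $E\otimes E$. Its projective norm is
$$\pi(\Sigma)=\inf\Big\{\sum|c_i|:\Sigma=\sum c_i\,x_i\otimes y_i,\ \|x_i\|=\|y_i\|=1\Big\}=\sup_{\|b\|\le1}|\mathbb E\,b(W,W)|.$$
The sums are finite, and the second equality follows from the Hahn–Banach theorem. The vectors $x_i,y_i$ range over all of $E$, and $b$ may be taken symmetric.

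**Lemma 1.** *Suppose (A) holds. For all $N>0$ and $D\ge1$ there is a matrix $0<\Sigma\le I$ on $H_D$ with $\det\Sigma\ge e^{-N}$ and $\pi(\Sigma)\le\kappa\rho(N)^2$.*

**Proof.** Let $\mathcal A$ be the closure of the set of matrices of the forms $q|_{H_D}$, $q\in\mathcal Q$. It is compact and convex. With $\lambda=\lambda_N$, the min-max principle gives $\log\det(I+\lambda A)\le N$ on $\mathcal A$. Let $A_*$ maximize this function, and put $\Sigma=(I+\lambda A_*)^{-1}$.

Differentiate along the segment from $A_*$ to any $A\in\mathcal A$, and use $s/(1+s)\le\log(1+s)$. We obtain
$$\operatorname{tr}(\Sigma A)\le\operatorname{tr}(\Sigma A_*)\le\lambda^{-1}\log\det(I+\lambda A_*)\le\rho(N)^2.$$
Thus $\mathbb Eq(W)\le\rho(N)^2$ for all $q\in\mathcal Q$ simultaneously, and (A) completes the proof. □

The next lemma shows that the projective norm controls the bias at every order $\beta\ge2$.

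**Lemma 2.** *Let $W$ be a centered Gaussian vector in $H_D$ with covariance $\Sigma$, and put $\bar u(z)=\mathbb Eu(z+W)$. For $\|u\|_{(2)}<\infty$,*
$$\|\bar u-u\|_\infty\le\tfrac12\pi(\Sigma)[u]_2.\tag{2.6}$$
*Let $\Sigma'$ be another covariance on $H_D$, and suppose $\pi(\Sigma)<\tau^2$ and $\pi(\Sigma')<\tau'^2\le\tau^2$. Put $\Lambda=\frac12\sum_{i,j}(\Sigma-\Sigma')_{ij}\partial_{e_i}\partial_{e_j}$ and*
$$\mathcal T_a=\sum_{2j+k<\beta}\frac{(-1)^j}{j!\,k!}\Lambda^j\partial_a^k.$$
*Then, for $h,a\in H_D$,*
$$|\mathcal T_a\bar u(h)-u(h+a)|\le K\big(\tau^\beta+\|a\|^\beta+\tau'^2\big)\|u\|_{(\beta)}.\tag{2.7}$$

**Proof.** Fix nearly optimal representations of $\Sigma$ and $\Sigma'$. We may work in a finite dimensional subspace containing $H_D$, the vectors of these representations and the point of evaluation. After mollifying in that subspace, we may assume that $u$ is smooth with bounded derivatives of all orders.

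Suppose a Gaussian covariance depends affinely on $t$, with slope $\sum c_ix_i\otimes y_i$. By the heat equation, the $t$-derivative of the corresponding convolution is obtained by applying $\frac12\sum c_i\partial_{x_i}\partial_{y_i}$. For the covariances $t\Sigma$, this gives (2.6).

Now let $\|u\|_{(\beta)}\le1$. For $0\le t\le1$, let $S_t$ be convolution with the centered Gaussian law of covariance $(1-t)\Sigma'+t\Sigma$. This covariance has projective norm at most $\tau^2$, and $\frac d{dt}S_t=S_t\Lambda$. Write $\beta=2J+\alpha$, with $J$ an integer and $0<\alpha\le2$. We claim that
$$\|S_t\Lambda^Ju-\Lambda^Ju\|_\infty\le K\tau^\beta.\tag{2.8}$$

If $J=0$, then $\beta=2$ and the claim follows from (2.6). Let $J\ge1$. Then $\Lambda^Ju$ is a linear combination of functions $v=\partial_x\partial_yw$, where $\|x\|=\|y\|=1$ and $[w]_{2+\alpha}\le1$. The absolute values of the coefficients sum to at most $\tau^{2J}$.

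Let $g,g'$ be independent standard normal variables, and put $\zeta=\tau(gx+g'y)$. Gaussian integration by parts gives
$$v_\tau(z):=\mathbb Ev(z+\zeta)=\tau^{-2}\,\mathbb E[gg'\,w(z+\zeta)].$$
Since $[v]_\alpha\le1$, $\alpha\le2$ and $\mathbb E\zeta=0$, the first expression gives $\|v_\tau-v\|_\infty\le K\tau^\alpha$.

Differentiate the second expression twice. From $\nabla^2w(z+\zeta)$ we may subtract its Taylor polynomial at $z$ of degree $\lceil\alpha\rceil-1\le1$, because $gg'$ is orthogonal to affine functions of $(g,g')$. This gives $\|\nabla^2v_\tau\|_\infty\le K\tau^{\alpha-2}$. By (2.6),
$$\|S_tv-v\|_\infty\le2\|v-v_\tau\|_\infty+\tfrac12\tau^2\|\nabla^2v_\tau\|_\infty\le K\tau^\alpha,$$
which proves (2.8).

By (2.8), the $J$th derivative of $t\mapsto S_tu(h+a)$ oscillates by at most $K\tau^\beta$ on $[0,1]$. Taylor's formula at $t=1$ therefore yields
$$\Big|S_0u(h+a)-\sum_{j\le J}\frac{(-1)^j}{j!}\Lambda^j\bar u(h+a)\Big|\le K\tau^\beta.$$
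Also $\|S_0u-u\|_\infty\le\tau'^2/2$ by (2.6). Finally, $[\Lambda^j\bar u]_{\beta-2j}\le\tau^{2j}$. Replacing $\Lambda^j\bar u(h+a)$ by its Taylor polynomial at $h$, with terms of degree $k<\beta-2j$, thus costs at most $\tau^{2j}\|a\|^{\beta-2j}\le\tau^\beta+\|a\|^\beta$. This proves (2.7). □

We next pass from individual kernels to an estimator that is uniform over $C$.

**Lemma 3.** *Let $A>0$ and $B_m\to0$. Suppose that for each large $m$ there is a $D$, with $\mathbb E\|V_D\|^2\le m^{-3}$, having the following property. For all $h,h'\in H_D$ with $|h|^2\le\log m$ and $|h'|^2\le m$, some function $k=k_{h,h'}$ on $H_D$ satisfies*
$$\int k^2d\gamma\le m^A,\qquad\Big|\int ku\,d\gamma-u(h')\Big|\le K\big(B_m+\|h'-h\|^\beta\big)\|u\|_{(\beta)}\tag{2.9}$$
*for all $u$ on $E$ with $\|u\|_{(\beta)}<\infty$. Put $m=n^{1/(2A+8)}$ and*
$$\varepsilon_m=B_m+\Delta(\log m)^\beta+\Delta(m)+m^{-1}.$$
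*Then there is a signed delta sequence such that $\sup_{f\in\mathcal F}\mathbb E\sup_C|f_n-f|\le K\varepsilon_m$ for large $n$. For each $f\in\mathcal F$, also $\sup_C|f_n-f|=O(\varepsilon_m)$ almost surely.*

**Proof.** For $t=\log m$ and $t=m$, take a maximal subset of $\{h\in H_D:|h|^2\le t\}$ whose points are at least $1/m$ apart in $\|\cdot\|$. We count its points as in Kuelbs and Li (1993). The open balls of radius $2\ell$ centered at the points $4\ell mh$ are disjoint. By (2.2), each has measure at least $\frac34e^{-8\ell^2m^3}$. So each of the two sets has at most $\frac43e^{8\ell^2m^3}$ points.

By (2.1), we can choose $h(x)$ in the first set and $h'(x)$ in the second, measurably in $x\in C$, with
$$\|x-h(x)\|\le\Delta(\log m)+2/m,\qquad\|x-h'(x)\|\le\Delta(m)+2/m.$$
Let $\delta_m(x,y)$ be $k_{h(x),h'(x)}(P_Dy)$ truncated to $[-s_m,s_m]$, where $s_m=m^{A+1}$.

The function $u(z)=\mathbb Ef(z+V_D)$ satisfies $\|u\|_{(\beta)}\le L$ and $\|u-f\|_\infty\le L/m$. Moreover $\int k(P_Dy)f(y)\,\mu(dy)=\int ku\,d\gamma$. Truncation changes this integral by at most $L\int k^2d\gamma/s_m\le L/m$. Hence (2.9) gives
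$$\sup_{x\in C}\Big|\int\delta_m(x,y)f(y)\,\mu(dy)-f(x)\Big|\le K\varepsilon_m.$$
Only $\|f\|_{(\beta)}\le L$ was used, so $\delta_m$ is a signed delta sequence.

Since $n/(s_m^2m^2)=m^4$, Hoeffding's inequality and a union bound give
$$P\Big(\sup_C|f_n-\mathbb Ef_n|>1/m\Big)\le4\exp(16\ell^2m^3-m^4/2).$$
The right side is summable in $n$, and its product with $2s_m$ is $o(1/m)$. Both assertions follow. □

For lower bounds we use the two-point method [cf. Tsybakov (2009), Chapter 2].

**Lemma 4.** *If $\|g\|_{(\beta)}\le K$ and $\operatorname{Var}g(Z)\le1/n$, then $R_n\ge c|g(x)-\mathbb Eg(Z)|$ for every $x\in C$.*

**Proof.** We may assume $K\ge1$. Put $\theta=\min(1,L-1)/(2K)$. Both $1$ and $1+\theta(g-\mathbb Eg(Z))$ belong to $\mathcal F$. The chi-square divergence between the two laws of the sample is at most $e^{1/4}-1$, so their total variation distance is less than $1/2$. Hence $R_n\ge\theta|g(x)-\mathbb Eg(Z)|/4$. □

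## 3 Main results

Define
$$\Psi(t)=\rho(\log t)^\beta+\Delta(\log t)^\beta+\rho(t)^2+\Delta(t).$$

**Theorem 1.** *Let $\beta\ge2$, and suppose (A) holds, as it does in cases (i) and (ii). Then, for all large $n$,*
$$c\,\Psi(n^8)\le R_n\le K\,\Psi\big(n^{1/(4\beta+14)}\big).\tag{3.1}$$
*The upper bound is attained by a signed delta sequence estimator. For each $f\in\mathcal F$, its uniform error on $C$ is also $O(\Psi(n^{1/(4\beta+14)}))$ almost surely.*

*In particular, if $\rho+\Delta$ has the order of a regularly varying function of negative index, then*
$$R_n\asymp\{\rho(\log n)+\Delta(\log n)\}^\beta.\tag{3.2}$$

**Proof.** We begin with the upper bound. Choose $D$ with $\mathbb E\|V_D\|^2\le m^{-3}$. Let $\Sigma$ and $\Sigma'$ be given by Lemma 1 for $N=\log m$ and $N=m$, respectively. Let $\phi_\Sigma$ be the $N(0,\Sigma)$ density on $H_D$. For $h,h'$ as in Lemma 3 and $a=h'-h$, put
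$$p(z,y)=\frac{\phi_\Sigma(y-z)}{\phi_I(y)},\qquad k(y)=\mathcal T_a\,p(\cdot,y)(h).\tag{3.3}$$
Then $\int ku\,d\gamma=\mathcal T_a\bar u(h)$. Apply Lemma 2 with $\tau^2=2\kappa\rho(\log m)^2$ and $\tau'^2=2\kappa\rho(m)^2$. It gives the second inequality of (2.9), with $B_m=\rho(\log m)^\beta+\rho(m)^2$.

We now bound $\int k^2d\gamma$. Since $0<\Sigma\le I$ and $\det\Sigma\ge1/m$, we have $\Sigma^{-1}\le mI$ and
$$p(h,y)\le m^{1/2}e^{\langle h,y\rangle-|h|^2/2},\qquad\int p(h,y)^3\,\gamma(dy)\le m^{3/2}e^{3|h|^2}\le m^{9/2}.$$
By $1-s\le-\log s$, the trace norm of $\Sigma-\Sigma'$ is at most $\log m+m\le2m$. Also $|a|\le2\sqrt m$. Diagonalizing $\Sigma-\Sigma'$, we see that $k$ is a linear combination of derivatives $\partial_{v_1}\cdots\partial_{v_r}p(\cdot,y)(h)$ with $r<\beta$ and $|v_i|=1$. The absolute values of the coefficients sum to at most $Km^{\beta/2}$.

Such a derivative equals $p(h,y)\Pi(y)$, where $\Pi$ is a sum of products indexed by the partitions of $\{1,\dots,r\}$ into singletons and pairs. A pair contributes $-\langle\Sigma^{-1}v_i,v_j\rangle$, of absolute value at most $m$. A singleton contributes $\langle\Sigma^{-1}v_i,y-h\rangle$, which under $N(h,\Sigma)$ is centered normal with variance at most $m$. Hence $\int p\,\Pi^4d\gamma\le Km^{2\beta}$, and
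$$\int p^2\Pi^2d\gamma\le\Big(\int p^3d\gamma\int p\,\Pi^4d\gamma\Big)^{1/2}\le Km^{\beta+9/4}.$$
Thus $\int k^2d\gamma\le Km^{2\beta+9/4}\le m^{2\beta+3}$ for large $m$, and Lemma 3 applies with $A=2\beta+3$. By (2.5), the term $1/m$ is eventually smaller than $\rho(\log m)^\beta$. This proves the upper bound and the almost sure statement.

For the lower bound, we treat the four terms of $\Psi$ separately. Condition (A) is not used here. Fix a smooth $\psi:\mathbb R\to[0,1]$ with $\psi(0)=1$ which vanishes outside $(-1,1)$. On a Hilbert space, $\psi(\|w\|^2)$ has bounded derivatives of every order, with bounds independent of the space. By scaling, for every quadratic form $0\le q\le\|\cdot\|^2$ and $0<r\le1$,
$$g(y)=r^\beta\psi\big(q(y-x)/r^2\big)\quad\text{satisfies}\quad\|g\|_{(\beta)}\le K.\tag{3.4}$$
All the radii used below are at most 1 when $n$ is large.

(a) Let $N=8\log n$ and $r=\rho(N)/2$. Choose $q\in\mathcal Q$ with $\log\det(I+\lambda_NA_q)\ge N/2$. By Anderson's inequality, Markov's inequality and (2.3), for $x\in C$,
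$$P\big(q(Z-x)<r^2\big)\le e^{\lambda_Nr^2/2}e^{-N/4}=1/n.$$
Lemma 4, applied to (3.4), gives $R_n\ge c\rho(8\log n)^\beta$.

(b) Whenever $\Delta(t)>0$, the Hahn–Banach theorem provides $x\in C$ and $\xi\in E^*$ with
$$\|\xi\|=1,\qquad\xi(x)=\Delta(t)+\sqrt t\,\sigma(\xi).\tag{3.5}$$
Take $t=2\log n$, and use (3.4) with $q=\xi^2$ and $r=\Delta(t)$. This function vanishes outside $\{\xi>\sqrt t\,\sigma(\xi)\}$, a set of measure at most $1/n$. Hence $R_n\ge c\Delta(2\log n)^\beta$.

(c) Take $t=n$ in (3.5), and put $g(y)=\sin\{\Delta(n)\xi(y)/\xi(x)\}$. Then $\|g\|_{(\beta)}\le2$, $\mathbb Eg(Z)=0$ and $\operatorname{Var}g(Z)\le\Delta(n)^2/n$. Since $g(x)=\sin\Delta(n)$, we get $R_n\ge c\Delta(n)$.

(d) Let $N=n^8$. We show that $R_n\ge c\rho(N)^2$. If $\rho(N)^2\le n^{-1/2}$, this follows from (a) and (2.5). Otherwise $\lambda_N\le n^9$. Choose $q=\|U\cdot\|^2\in\mathcal Q$ with $\log\det(I+\lambda_NA_q)\ge N/2$. Let $a_1\ge a_2\ge\cdots$ be the eigenvalues of the covariance of $UZ$, and let $s=\sum_{j>n^2}a_j$. Then
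$$N/2\le n^2\log(1+n^9\ell^2)+\lambda_Ns,$$
so $s\ge\rho(N)^2/4$ for large $n$.

Let $U'$ be $U$ followed by the orthogonal projection that removes the first $n^2$ eigenvectors. Fix $x\in C$ and put $Y=\|U'(Z-x)\|^2$. Since $a_{n^2+1}\le\ell^2/n^2$,
$$\mathbb EY\ge s,\qquad\operatorname{Var}Y\le a_{n^2+1}(2s+4\|x\|^2)=O(n^{-2}).$$
The function $g(y)=1-\exp(-\|U'(y-x)\|^2)$ satisfies $\|g\|_{(\beta)}\le K$ and $g(x)=0$. For large $n$, it also satisfies
$$\operatorname{Var}g(Z)\le\operatorname{Var}Y\le1/n,\qquad\mathbb Eg(Z)\ge1-e^{-s}-O(1/n)\ge c\rho(N)^2.$$
Lemma 4 gives the claim.

Since $\rho$ and $\Delta$ are nonincreasing, (a)–(d) prove the lower bound in (3.1). Under the last hypothesis of the theorem, $\rho(t)^2+\Delta(t)$ decays polynomially in $t$, and (3.2) follows. □

We now turn to spaces in which (A) may fail. Define
$$\omega(N)^2=\inf\big\{\varepsilon>0:\ P(b(Z,Z)\le\varepsilon)\ge e^{-N}\text{ for all symmetric }b\text{ with }\|b\|\le1\big\},$$
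where $b$ need not be semidefinite. Centered balls have positive measure, so $\omega(N)\downarrow0$. Testing with a multiple of $\sum_{i\le D}\xi_i^2$, for each $D$, shows that $\log(1/\omega(N))=o(N)$. Put
$$\Phi(t)=\omega(\log t)^2+\Delta(\log t)^2+\Delta(t).$$

**Theorem 2.** *Let $\beta=2$. There is an absolute constant $c_0>0$ such that, in every separable Banach space, a signed delta sequence estimator has maximal risk at most $K\Phi(n^{c_0})$ for large $n$. If $E$ is a separable $L^p$ space with $1<p\le2$, then, for large $n$,*
$$c\,\Phi(n^4)\le R_n\le K\,\Phi(n^{c_0}).$$

**Proof.** Let $N=\log m\ge1$ and $\varepsilon=2\omega(N)^2$. Choose $D$ so large that $\mathbb E\|V_D\|^2\le m^{-3}$ and $2\ell m(\mathbb E\|V_D\|^2)^{1/2}\le\varepsilon$. The constants in the construction of the kernel are absolute.

Let $\mathcal S$ be the compact convex set of positive definite matrices on $H_D$ with
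$$\operatorname{tr}\Sigma-D-\log\det\Sigma\le2N.\tag{3.6}$$
Given a symmetric $b$ with $\|b\|\le1$, let $Y$ have the law of $Z$ conditioned on $b(Z,Z)\le\varepsilon$. This law is symmetric and has density at most $m$ with respect to $\mu$. By the choice of $D$,
$$\mathbb E\,b(P_DY,P_DY)\le\varepsilon+m\,\mathbb E\big[\|V_D\|(\|Z\|+\|P_DZ\|)\big]\le2\varepsilon.$$
The relative entropy of the law of $P_DY$ with respect to $\gamma$ is at most $N$. Gaussian laws minimize relative entropy with respect to $\gamma$ for a given covariance, so the covariance of $P_DY$ lies in $\mathcal S$. Thus no $b$ strictly separates $\mathcal S$ from $\{\pi\le2\varepsilon\}$. Hence some $\Sigma\in\mathcal S$ has $\pi(\Sigma)\le2\varepsilon$.

This matrix may have large eigenvalues, so we modify the Gaussian law. Let $s_1\ge s_2\ge\cdots$ be the eigenvalues, with orthonormal eigenvectors $v_i$, and let $s_i>5/4$ exactly for $i\le i_0$. By (3.6), $\sum_{i\le i_0}s_i\le KN$. Write an $N(0,\Sigma)$ vector as an independent sum
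$$W=W_0+\sum_jU_j,\qquad U_j=\sum_{i\in I_j}\sqrt{s_i-1}\,g_iv_i,\qquad I_j=\{i\le i_0:2^j\le i<2^{j+1}\},$$
with standard normal $g_i$. The covariance of $W_0$ is obtained by replacing $s_1,\dots,s_{i_0}$ with 1. Put
$$G_j=\sum_{i\in I_j}g_i^2,\qquad U'=\sum_jU_j1\{G_j\le2^{j+2}\}.$$
Then $|U'|^2\le\sum_{2^j\le i_0}2^{j+2}s_{2^j}\le KN$.

For $\|\xi\|\le1$ we have $\sum s_i\xi(v_i)^2\le\pi(\Sigma)$, so $\|U_j\|^2\le2\varepsilon G_j$. Replace the $U_j$ by their truncations one at a time. The first order Taylor terms vanish by symmetry. Together with (2.6), this shows that $F(z)=\mathbb Eu(z+W_0+U')$ satisfies
$$\|F-u\|_\infty\le\varepsilon[u]_2\Big(1+\sum_j\mathbb E\big[G_j1\{G_j>2^{j+2}\}\big]\Big)\le K\varepsilon[u]_2.\tag{3.7}$$
The sum is bounded because $G_j$ is chi-square with at most $2^j$ degrees of freedom.

Let $p_*$ be the density of $W_0$ with respect to $\gamma$. On $(0,5/4]$ we have $-\log s-\frac12\log(3-2s)\le K(s-1-\log s)$. Hence
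$$\int p_*^3\,d\gamma=\prod_{i>i_0}s_i^{-1}(3-2s_i)^{-1/2}\le e^{KN}.$$
For $w\in H_D$, the square of the density of $W_0+w$ has integral
$$\int p_*(y)^2e^{\langle w,y\rangle+|w|^2/2}\,\gamma(dy)\le e^{KN+2|w|^2},$$
by Hölder's inequality. Averaging over $U'$, the density $p_z$ of $z+W_0+U'$ satisfies $\int p_z^2d\gamma\le m^K$ whenever $|z|\le3\sqrt N$.

For $h,h'$ as in Lemma 3 and $a=h'-h$, put $k=p_h+m(p_{h+a/m}-p_h)$. Then $\int k^2d\gamma\le m^A$ for an absolute constant $A$. By Taylor's formula,
$$\Big|\int ku\,d\gamma-F(h')\Big|\le\|a\|^2[u]_2.$$
In view of (3.7), Lemma 3 applies with $B_m=\varepsilon$. The term $1/m$ is again negligible, and the upper bound follows.

For the lower bound, parts (b) and (c) of the preceding proof handle the terms involving $\Delta$. Now let $\varepsilon=\omega(4\log n)^2/2$. Choose a symmetric $b$ with $\|b\|\le1$ such that $S=\{y:b(y,y)\le\varepsilon\}$ has measure less than $n^{-4}$. Define $B:E\to E^*$ by $By=b(y,\cdot)$, and put
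$$G(y)=\psi(b(y,y))\,\psi(\|By\|^2).$$

Here $E^*=L^{p'}$ with $2\le p'<\infty$, so its squared norm has a Lipschitz derivative [cf. Deville, Godefroy and Zizler (1993), Chapter V]. The derivative of $b(y,y)$ is $2By$. Thus, on the convex set $\{\|By\|<2\}$, both factors of $G$ are bounded and have bounded Lipschitz derivatives. Since $G$ vanishes where $\|By\|\ge1$, we get $\|G\|_{(2)}\le K$.

Take $x\in C$ and $h\in H$ with $|h|^2\le2\log n$ and $\|x-h\|\le\Delta(2\log n)$. For large $n$, the function $g(y)=\varepsilon G((y-h)/\sqrt\varepsilon)$ has $\|g\|_{(2)}\le K$. It vanishes outside $h+S$, which has measure at most $1/n$ by (2.2). Moreover,
$$g(x)\ge\varepsilon-K\sqrt\varepsilon\,\Delta(2\log n).$$
If the right side is at least $\varepsilon/2$, Lemma 4 gives $R_n\ge c\varepsilon$. Otherwise $\Delta(2\log n)^2\ge c\varepsilon$, and (b) gives the same conclusion. □

**Remarks 1.** For $E=C(T)$, the matrix $A_*$ of Lemma 1 comes from a probability measure $\nu_*$ on $T$, by weak compactness. This measure is a Bayesian D-optimal design. For $\beta=2$ and $h=h'=0$, the kernel (3.3) is proportional to
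$$\exp\Big\{-\frac{\lambda_{\log m}}2\int(P_Dy)^2\,d\nu_*\Big\}.$$
Thus a Gaussian kernel in a weighted $L^2$ semi-metric attains the bound at the origin. The semi-metric is found by maximizing a concave function of $\nu$.

**Remarks 2.** We now compute some rates. From here on, constants may depend on the example. Split an orthonormal basis of $H$ into groups of sizes at most $n_j$. Suppose that the sum of $q(e_i)$ over the $j$th group is at most $w_j$ for every $q\in\mathcal Q$. Then (2.4) and concavity give
$$\Gamma(\lambda)\le\sum_jn_j\log(1+\lambda w_j/n_j).\tag{3.8}$$

*Brownian sheet on $[0,1]^d$.* Group the products of Schauder functions by their levels $(j_1,\dots,j_d)$, and put $s=j_1+\dots+j_d$. A group has at most $2^s$ members, with nonoverlapping supports and squares bounded by $2^{-s}$. So (3.8) gives $\Gamma(\lambda)\le K\sqrt\lambda(\log\lambda)^{d-1}$ for large $\lambda$.

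For Lebesgue measure $\nu$, the eigenvalues are $\prod_i\{\pi(k_i-\frac12)\}^{-2}$, $k_i\ge1$. Counting those exceeding $1/\lambda$ gives the reverse inequality. Hence $\rho(N)\asymp N^{-1/2}(\log N)^{d-1}$. If $C$ is bounded in $H$, then
$$R_n\asymp(\log n)^{-\beta/2}(\log\log n)^{\beta(d-1)}.$$
For $d=2$, Talagrand's (1994) small ball theorem gives $r(N)\asymp N^{-1/2}(\log N)^{3/2}$. Therefore $R_n=o(r(\log n)^\beta)$.

*Wiener measure.* Let $C$ consist of the functions with $x(0)=0$ and $|x(s)-x(t)|\le|s-t|^\alpha$, where $0<\alpha<1$. Linear interpolation at the points $i/k$ gives $\Delta(k^{2-2\alpha})\le k^{-\alpha}$. Conversely, take the polygon whose values at these points alternate between $0$ and $k^{-\alpha}$. Any $h$ within $k^{-\alpha}/4$ of it has $|h|^2\ge k^{2-2\alpha}/4$. Thus $\Delta(t)\asymp t^{-\alpha/(2-2\alpha)}$, and
$$R_n\asymp(\log n)^{-\frac\beta2\min\{1,\ \alpha/(1-\alpha)\}}.$$

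*Stationary processes on the circle.* Let $Z(t)=\sum_{k\ge1}\sqrt{a_k}\,(g_k\cos kt+g_k'\sin kt)$ have continuous paths. Use (3.8) with groups of size two. Equality holds for the uniform measure, so
$$\Gamma(\lambda)=2\sum_k\log(1+\lambda a_k/2).$$
This expression is unchanged by rearranging the spectrum. For example, let $a_{3^j}=j^{-2a}$ for $j\ge1$, with $a>1$, and let the other coefficients vanish. Then $\rho(N)\asymp N^{1/2-a}$. Sidon's inequality for lacunary series gives $\|Z\|\ge c\sum_jj^{-a}|g_{3^j}|$, so $r(N)\ge cN^{1-a}$. At the origin, the minimax risk is therefore smaller than $r(\log n)^\beta$ by a factor of order at least $(\log n)^{\beta/2}$.

**Remarks 3.** Condition (A) cannot be dropped from Theorem 1. Its failure in $\ell_p$ for $p<2$ is known [cf. Kalton, Konyagin and Veselý (2008)], and the following example shows that this affects the risk.

Let $1<p<2$, and split the coordinates of $\ell_p$ into blocks of sizes $M=2,4,8,\dots$. Let $O_M$ be the symmetric orthogonal Walsh–Hadamard matrix. Then $\Pi_M=(I+O_M)/2$ is a projection of rank $M/2$. Let the blocks of $Z$ be independent with covariances $M^{-2a}\Pi_M$, where $a>1/p$.

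Every form $0\le q\le\|\cdot\|^2$ has trace at most $M$ on a block. So (3.8) gives $\Gamma(\lambda)\le K\lambda^{1/(2a)}$, and $\rho(N)^2\le KN^{1-2a}$.

By Riesz–Thorin interpolation, the indefinite form $M^{1/p-1/2}\langle O_My,y\rangle$ has norm at most 1. At $Z$ it is distributed as $M^{1/p-1/2-2a}\chi^2_{M/2}$. Taking $2N\le M<4N$ gives $\omega(N)^2\ge cN^{1/2+1/p-2a}$. For $\beta=2$ and $C=\{0\}$, Theorem 2 now shows that $R_n$ exceeds the right side of (3.1) by a factor of order at least $(\log n)^{1/p-1/2}$.

We have not determined the risk for general Gaussian measures when $1<\beta<2$, when $E=L^1$, or when $\beta>2$ and $E=L^p$ with $1<p<2$.

## References

Berlinet, A., Elamine, A. and Mas, A. (2011). Local linear regression for functional data. *Annals of the Institute of Statistical Mathematics* **63** 1047–1075.

Bogachev, V. I. (1998). *Gaussian Measures*. American Mathematical Society, Providence.

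Bourguin, S. and Campese, S. (2025). Banach-valued carré du champ operators and functional Gaussian approximation. arXiv:2512.08919.

Chagny, G. and Roche, A. (2014). Adaptive and minimax estimation of the cumulative distribution function given a functional covariate. *Electronic Journal of Statistics* **8** 2352–2404.

Dabo-Niang, S. (2004). Kernel density estimator in an infinite-dimensional space with a rate of convergence in the case of diffusion process. *Applied Mathematics Letters* **17** 381–386.

Delaigle, A. and Meister, A. (2021). Nonparametric density estimation for intentionally corrupted functional data. *Statistica Sinica* **31**. arXiv:1912.07879.

Deville, R., Godefroy, G. and Zizler, V. (1993). *Smoothness and Renormings in Banach Spaces*. Longman, Harlow.

Ferraty, F. and Vieu, P. (2006). *Nonparametric Functional Data Analysis: Theory and Practice*. Springer, New York.

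Janson, S. and Kaijser, S. (2015). Higher moments of Banach space valued random variables. *Memoirs of the American Mathematical Society* **238**, no. 1127.

Jirak, M., Kneip, A., Meister, A. and Pahl, M. (2025). Nonparametric local polynomial regression for functional covariates. arXiv:2504.05819.

Kalton, N., Konyagin, S. V. and Veselý, L. (2008). Delta-semidefinite and delta-convex quadratic forms in Banach spaces. *Positivity* **12** 221–240.

Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. *Canadian Journal of Mathematics* **12** 363–366.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **57** 351–386.

Kuelbs, J. and Li, W. V. (1993). Metric entropy and the small ball problem for Gaussian measures. *Journal of Functional Analysis* **116** 133–157.

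Mas, A. (2012). Lower bound in regression for functional data by representation of small ball probabilities. *Electronic Journal of Statistics* **6** 1745–1778.

Meister, A. (2016). Optimal classification and nonparametric regression for functional data. *Bernoulli* **22** 1729–1744.

Pisier, G. (1986). *Factorization of Linear Operators and Geometry of Banach Spaces*. American Mathematical Society, Providence.

Prakasa Rao, B. L. S. (2010). Nonparametric density estimation for functional data by delta sequences. *Brazilian Journal of Probability and Statistics* **24** 468–478.

Srinivas, N., Krause, A., Kakade, S. and Seeger, M. (2010). Gaussian process optimization in the bandit setting: no regret and experimental design. In *Proceedings of the 27th International Conference on Machine Learning* 1015–1022.

Talagrand, M. (1994). The small ball problem for the Brownian sheet. *The Annals of Probability* **22** 1331–1354.

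Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.

Walter, G. and Blum, J. (1979). Probability density estimation using delta sequences. *The Annals of Statistics* **7** 328–340.
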